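\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nt}{{\sim}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\nxt}{\mathit{next}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\title{No Symmetric Borel Minimum Model Semantics\\ for Countable Logic Programs\\ with Negation-as-Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rondogiannis and Wadge gave every logic program with negation a unique minimum model, in a
logic whose truth values are indexed by the countable ordinals. We ask whether real numbers
can replace these values. We prove that in no logic with a Borel set of truth values and
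Borel truth tables does a Borel partial ordering of interpretations, invariant under renaming
of atoms, give every countable propositional program a minimum model that collapses to the
well-founded one. This holds already for locally hierarchical programs, on which the standard
semantics agree. The proof uses Borel determinacy and forcing. The result is sharp: one fixed
logic with rational values provides minimum models for all countable programs as soon as the
ordering is allowed to be non-invariant, or non-antisymmetric, or non-Borel. A suitable
invariant {\em coanalytic} partial ordering exists if and only if $\omega_1^{L[x]}=\omega_1$
for some real $x$. We also construct an invariant arithmetical ordering that works for all
finite first-order programs, and whose failure on some countable program is provable in ZFC
but not in second-order arithmetic. Finally, with no assumption of definability or invariance,
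hierarchical programs on $n$ atoms require at least $(1/e-o(1))\,n/\ln n$ truth values.
\end{abstract}

\section{Introduction}

A logic program is a countable object, and its well-founded model uses three truth values.
Yet the semantics that exhibits this model as a {\em minimum} uses uncountably many.
Rondogiannis and Wadge~\cite{RW05} introduce a true and a false value for every countable
ordinal, together with one ordering of interpretations that does not depend on the program.
Every program then has a least model, and this model collapses to the well-founded one.

The size of this truth domain looks like an accident of the construction. Any one program
uses only countably many values, and every countable ordinal embeds in the rationals. One
would therefore expect that the same theorem can be proved in some fuzzy logic, with values
in a real interval and a suitable ordering of interpretations.

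This paper determines to what extent this is so. As in~\cite{RW05,ER15}, programs are
propositional and may be countably infinite. We call an ordering {\em symmetric} if it is
invariant under renaming of atoms, and {\em adequate} for a program if the program has a least
model which collapses to its well-founded model. The main contributions are the following:
\begin{itemize}
\item We prove that no logic with a Borel set of values and Borel truth tables has a symmetric
Borel, or even analytic, partial ordering that is adequate for all programs
(Theorem~\ref{main}). Nothing else is assumed about the connectives or the ordering. The
obstruction occurs among locally hierarchical programs, so it does not depend on how recursion
through negation is treated.

\item We show that each condition on the ordering is needed. In a simple logic $\Q$ with values
in $\mathbb{Q}\cap[-1,1]$, all programs are handled by an arithmetical partial ordering, by a
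symmetric partial ordering, and by a symmetric arithmetical preorder (Theorem~\ref{three}).
In particular, countably many truth values are enough for all countable programs.

\item We locate the boundary. A symmetric coanalytic ordering adequate for all programs exists,
for some Borel logic, exactly when $\omega_1^{L[x]}=\omega_1$ for some real $x$
(Theorem~\ref{coanalytic}). This is independent of ZFC, if an inaccessible cardinal is
consistent. Moreover, $\Q$ has a symmetric arithmetical ordering adequate for every program in
the least transitive model of set theory without Power Set. Hence the main theorem is not
provable in second-order arithmetic (Corollary~\ref{unprovable}).

\item We show that finitely many values never suffice, whatever the ordering. The least models
of hierarchical programs on $n$ atoms must be at least as numerous as the partitions of an
$n$-element set (Theorem~\ref{bell}).
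\end{itemize}
Section~\ref{problem} states the problem and reviews earlier work, and Section~\ref{approach}
explains the argument informally. Section~\ref{logics} gives the definitions.
Sections~\ref{finite} and~\ref{borel} prove the lower bounds. Section~\ref{rational} introduces
the logic $\Q$ and Section~\ref{orderings} constructs its orderings. Section~\ref{discussion}
discusses what remains open.

\section{The Problem of the Truth Domain}\label{problem}

\subsection{The Problem}

The truth values of~\cite{RW05} are
\[
F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0 \qquad (\alpha<\omega_1).
\]
Negation sends $F_\alpha$ to $T_{\alpha+1}$, sends $T_\alpha$ to $F_{\alpha+1}$, and fixes $0$.
Conjunction is minimum, and a clause is satisfied if its head is at least as true as its body.
Two interpretations are compared at the least ordinal where they differ. The smaller one has,
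at that ordinal, a superset of the false atoms and a subset of the true atoms of the other.

This ordering has three features that matter here. It is antisymmetric, so the minimum model
is unique. It makes no reference to the names of atoms. And it is given by an explicit formula.
We ask whether these features can be kept when the values are real numbers. For ``explicit''
we take the generous reading ``Borel'', which covers everything defined from continuous
functions by limits and by quantification over atoms.

Of course $\omega_1$ has no order embedding in the reals. This does not answer the question.
A different semantics need not order its truth values at all, and it may use the same value at
different depths in different programs. The semantics of Section~\ref{orderings} do the latter.

\subsection{The Existing Results}

The theorem of~\cite{RW05} has been extended to formula-based programs~\cite{Lu11} and to
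higher-order programs~\cite{CER14}, and has been derived from an abstract fixed point
theorem~\cite{ER15}. All of these keep ordinal indices. The indices correspond to the stages
of the constructions of the well-founded model~\cite{Pr89,vG93}, and are related to the level
mappings of Hitzler and Wendt~\cite{HW05}.

The closest results on the size of the domain concern finite first-order programs. Their
well-founded models are reached by stage $\omega_1^{CK}$~\cite{Sc95}, and
L\"udecke~\cite{Lu11} observes that one countable ordinal bounds the values used by all finite
formula-based programs. These are bounds on one particular construction. We know of no
published lower bound that applies to all logics and orderings. Cabalar, Odintsov and
Pearce~\cite{COP06} recover the well-founded model from the models of a program in a
finite-valued logic, but by an equilibrium condition and not as the least of all models.

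Selecting models by a fixed ordering is the idea of preferential semantics~\cite{Sh87}. Our
set-theoretic methods come from the work of Friedman. The use of a collapsing extension to
refute the existence of an invariant Borel object is modelled on~\cite{Fr81}, and the use of
theories of levels of $L$ to obtain unprovability is modelled on~\cite{Fr71}.

\section{The Approach}\label{approach}

Suppose that a symmetric ordering works over the reals. For each infinite countable ordinal
$\delta$ we write a program with $\delta$ layers, whose least model must use a new true value
in every layer. By symmetry, the resulting sequence of $\delta$ distinct reals does not depend
on how the atoms are numbered. Thus the semantics attaches a canonical sequence of distinct
reals to every such ordinal.

With the Axiom of Choice such sequences exist, and they can even be taken to be rational. We
have to show that minimizing a Borel ordering cannot produce them. The difficulty is that the
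minimum is defined by a quantifier over all interpretations, so it need not be a Borel
function of the program. We overcome this with a game in which two players write down models
bit by bit, and the first player tries to produce the smaller one. The minimum can be computed
from {\em any} winning strategy. By Borel determinacy, every model of set theory that contains
the program and a description of the semantics contains such a strategy, and hence contains
the true minimum. It remains to take a model and an ordinal $\delta$ such that the model
believes that there are fewer than $|\delta|$ reals.

For the positive results we let the absolute value of a rational truth value record the stage
at which an atom is decided. Only the relative order of the absolute values matters. The
ordering of~\cite{RW05} can be adapted to find the right relative order, and the remaining
problem is to choose the actual numbers. Our orderings differ in how this choice is made.

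\section{Logics and Orderings}\label{logics}

We fix a countably infinite set $A$ of atoms, identified with $\omega$. A {\em clause} has the
form $p\leftarrow l_1,\ldots,l_k$, where $k\geq0$, $p$ is an atom, and each $l_i$ is an atom or
a negated atom $\nt q$. As in ground instances of first-order clauses, a literal may be
repeated. A {\em program} is any set of clauses.

A program is {\em locally hierarchical} if atoms can be given ordinal ranks so that the head of
each clause has greater rank than all the atoms in its body. For finite programs we say
{\em hierarchical}. The well-founded model of such a program is the unique two-valued
interpretation in which an atom is true exactly when one of its clauses has a true body. It is
also the perfect model and the unique stable model.

\begin{definition}
A {\em logic} consists of a set $V$ of truth values, a {\em collapse} map from $V$ to
$\{\mathit{False},0,\mathit{True}\}$, and a {\em truth table} $S_s\subseteq V^{k+1}$ for each
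sequence $s$ of $k\geq 0$ signs. An interpretation $I:A\to V$ {\em satisfies} a clause with head
$p$, body atoms $q_1,\ldots,q_k$ and signs $s$ if $(I(p),I(q_1),\ldots,I(q_k))\in S_s$. It is a
{\em model} of a program if it satisfies all its clauses. The logic is {\em Borel} if $V$ is a
Borel subset of a Polish space and all the truth tables are Borel.
\end{definition}

\begin{definition}
An {\em ordering} is a partial order $\preceq$ on $V^A$. It is {\em adequate} for a program $P$
if $P$ has a $\preceq$-least model, written $m(P)$, and the collapse of $m(P)$ is the
well-founded model of $P$. It is {\em symmetric} if $I\preceq J$ implies
$I\circ\sigma\preceq J\circ\sigma$ for every permutation $\sigma$ of $A$.
\end{definition}

\begin{example}
The logic of~\cite{RW05} has a symmetric ordering that is adequate for all programs (see
also~\cite[Theorems 2.11 and 2.12]{ER15}). Every logic with countably many values is Borel.
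So is every fuzzy logic on $[0,1]$ with piecewise continuous connectives.
\end{example}

Let $\sigma P$ be the result of renaming the atoms of $P$ by $\sigma$. Then $I$ is a model of
$\sigma P$ if and only if $I\circ\sigma$ is a model of $P$. For a symmetric ordering it follows
that, whenever $m(P)$ exists,
\begin{equation}\label{rename}
m(\sigma P)\circ\sigma=m(P).
\end{equation}
Both of our lower bounds use the following programs.

\begin{definition}
Let $(B_\xi)$ be a well-ordered sequence of disjoint finite sets of atoms, called {\em blocks},
each with a distinguished {\em leader} $f_\xi\in B_\xi$. A {\em ladder} with these blocks and
leaders consists of:
\begin{enumerate}
\item all the {\em guards} $x\leftarrow\nt y,\nt z$, where $y$ and $z$ are distinct atoms of one
block and $x$ belongs to a later block;
\item for each non-leader $x\in B_\xi$, one {\em support} $x\leftarrow\nt f_\eta,\nt f_\zeta$
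with $\eta,\zeta\leq\xi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{ladder}
A ladder is locally hierarchical. In its well-founded model the non-leaders of the blocks are
true and all other atoms are false.
\end{lemma}
\begin{proof}
Rank the atoms block by block, putting each leader below the rest of its block. In the stated
interpretation every support has a true body. Every guard has a false body, because each block
has only one false atom. So the true atoms are exactly the heads of clauses with true bodies.
\end{proof}

The guards have no effect on the well-founded model. Their role is that every model must
satisfy them, and a model with too few values will then satisfy other clauses as well.

\section{Finitely Many Truth Values}\label{finite}

In this section the logic and the ordering are arbitrary. Let $S(n,k)$ be the number of
partitions of an $n$-element set into $k$ blocks, and let $\mathrm{Bell}(n)=\sum_kS(n,k)$.

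\begin{theorem}\label{bell}
Let $X$ be a set of $n\geq1$ atoms, and let $\preceq$ be adequate for all hierarchical programs
over $X$. Then the least models of these programs have at least $\mathrm{Bell}(n)$ different
restrictions to $X$. Consequently $|V|\geq(1/e-o(1))\,n/\ln n$.
\end{theorem}
\begin{proof}
Let $\mu$ be an ordered partition of $X$. There are finitely many ladders with block sequence
$\mu$. Choose one, $P_\mu$, whose least model is $\preceq$-minimal among their least models.
If $m(P_\mu)$ satisfies a ladder $P'$ with block sequence $\mu$, then $m(P')\preceq m(P_\mu)$,
so the two are equal. By Lemma~\ref{ladder}, $P'$ then has the same leaders as $P_\mu$.

Suppose that $\mu=(B_1,\ldots,B_k)$ and $\nu=(C_1,\ldots,C_k)$ are distinct, that $P_\mu$ and
$P_\nu$ have the same sequence of leaders $f_1,\ldots,f_k$, and that $m(P_\mu)$ and $m(P_\nu)$
agree on $X$. Let $i$ be least with $B_i\neq C_i$. Exchanging $\mu$ and $\nu$ if necessary,
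take $y\in C_i\setminus B_i$. Then $y\neq f_i$, and $y\in B_j$ for some $j>i$. Also $y\neq f_j$,
since $f_j\in C_j$.

We find inside $P_\mu\cup P_\nu$ a ladder with block sequence $\mu$ in which $y$ replaces $f_j$
as leader. Its guards are those of $P_\mu$. Let $x\in B_h$ be one of its non-leaders. If $h<j$,
keep the support of $x$ from $P_\mu$. If $h\geq j$, then $x$ is not in
$C_1\cup\cdots\cup C_{i-1}$, and there are two cases:
\begin{itemize}
\item $x\in C_i$. Since $x\neq f_i$, it has a support in $P_\nu$. That clause mentions only
leaders among $f_1,\ldots,f_i$, and we use it.
\item $x$ lies in a block of $\nu$ after $C_i$. Then $x\leftarrow\nt f_i,\nt y$ is a guard of
$P_\nu$, and we use it as the support of $x$.
\end{itemize}
The interpretation $m(P_\mu)$ satisfies $P_\mu\cup P_\nu$, and so it satisfies this ladder.
This contradicts the first paragraph.

The restriction of $m(P_\mu)$ to $X$ determines the set of leaders. So a restriction with $k$
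false atoms arises from at most $k!$ ordered partitions. There are $k!\,S(n,k)$ ordered
partitions with $k$ blocks, and hence at least $S(n,k)$ such restrictions. Summing over $k$
gives $|V|^n\geq\mathrm{Bell}(n)$. Finally, $\frac1n\ln\mathrm{Bell}(n)=\ln n-\ln\ln n-1+o(1)$
by~\cite{dB58}.
\end{proof}

The least models of~\cite{RW05} use $O(n)$ values for all programs on $n$ atoms. The optimal
number of bits per atom is therefore $(1+o(1))\log_2n$.

\section{The Impossibility Theorem}\label{borel}

We first show that a symmetric ordering produces long canonical sequences of truth values.
For an infinite countable ordinal $\delta$, let $A_\delta$ consist of symbols
$f_\xi,t_\xi,u_\xi$ for $\xi<\delta$. Let $\Lambda_\delta$ be the ladder over $A_\delta$ with
blocks $\{f_\xi,t_\xi,u_\xi\}$, leaders $f_\xi$, and supports
\[
t_\xi\leftarrow\nt f_\xi,\nt f_\xi \qquad\qquad u_\xi\leftarrow\nt f_\xi,\nt f_\xi .
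\]
Every bijection $b:A_\delta\to A$ turns $\Lambda_\delta$ into a program $b\Lambda_\delta$.

\begin{lemma}\label{distinct}
Let $\preceq$ be symmetric and adequate for all locally hierarchical programs. Then the map
$J_\delta=m(b\Lambda_\delta)\circ b$ does not depend on $b$, and the values $J_\delta(t_\xi)$,
$\xi<\delta$, are pairwise distinct.
\end{lemma}
\begin{proof}
For the first statement, apply~(\ref{rename}) to $\sigma=b'\circ b^{-1}$. For the second,
identify $A_\delta$ with $A$ and write $J$ for $J_\delta$. Exchanging $t_\eta$ and $u_\eta$
maps $\Lambda_\delta$ to itself, so $J(t_\eta)=J(u_\eta)$ by~(\ref{rename}).

Suppose that $J(t_\eta)=J(t_\xi)$ with $\eta<\xi$. Since $J$ satisfies the guards
$f_\xi\leftarrow\nt t_\eta,\nt u_\eta$ and $u_\xi\leftarrow\nt t_\eta,\nt u_\eta$, it also
satisfies
\[
f_\xi\leftarrow\nt t_\xi,\nt t_\xi \qquad\qquad u_\xi\leftarrow\nt t_\xi,\nt t_\xi .
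\]
Let $\sigma$ exchange $f_\xi$ and $t_\xi$. These two clauses are the only ones in
$\sigma\Lambda_\delta$ that are not in $\Lambda_\delta$. Hence $J\circ\sigma$ is a model of
$\Lambda_\delta$, and $J\preceq J\circ\sigma$. By symmetry,
$J\circ\sigma\preceq J\circ\sigma\circ\sigma=J$. So $J(f_\xi)=J(t_\xi)$. This is impossible,
since the first value collapses to {\em False} and the second to {\em True}.
\end{proof}

We use the following results; see~\cite{Je03,Ke95}.
\begin{itemize}
\item Two disjoint analytic sets are separated by a Borel set (Lusin).
\item In the game where two players alternately play bits, one player has a winning strategy
whenever the winning condition is Borel (Martin~\cite{Ma75}).
\item $\Pi^1_1$ statements, and with them the meaning of Borel codes, are absolute for
transitive models of set theory (Mostowski). $\Sigma^1_2$ statements are absolute for such
models that contain all ordinals (Shoenfield).
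\item If $G\times H$ is generic over $N$, then a subset of a member of $N$ that lies in both
$N[G]$ and $N[H]$ lies in $N$ (Solovay~\cite{So70}).
\end{itemize}
As usual, a {\em model of set theory} is a transitive model of a sufficiently large finite
fragment of ZFC. The fragment required of a ground model is chosen so that its generic
extensions satisfy the fragment required of them. By reflection, every real belongs to a
countable model of set theory.

Up to Borel isomorphism, the values of a Borel logic form a Borel subset of $2^\omega$. We
assume this from now on, so that interpretations are also coded by elements of $2^\omega$.

\begin{lemma}\label{missing}
Let $\preceq$ be a symmetric ordering for a Borel logic, adequate for all locally hierarchical
programs. Let $N$ be a model of set theory, let $\kappa=((2^{\aleph_0})^+)^N$, and assume that
$N$ contains only countably many subsets of $\kappa$. Then some generic extension $N[G]$
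contains a locally hierarchical program $P$ such that $m(P)\notin N[G]$.
\end{lemma}
\begin{proof}
The ordinal $\kappa$ is countable, and there is a filter $G\times H$ generic over $N$ for
$\mathrm{Col}(\omega,\kappa)\times\mathrm{Col}(\omega,\kappa)$. There are bijections
$b\in N[G]$ and $b'\in N[H]$ from $A_\kappa$ to $A$. Suppose that $m(b\Lambda_\kappa)\in N[G]$
and $m(b'\Lambda_\kappa)\in N[H]$. By Lemma~\ref{distinct}, $J_\kappa$ lies in both extensions.
It is coded by the set $\{(a,n)\in A_\kappa\times\omega\mid J_\kappa(a)(n)=1\}$, so
$J_\kappa\in N$. Then $N$ contains the injection $\xi\mapsto J_\kappa(t_\xi)$ from $\kappa$
into $2^\omega$, contrary to the choice of $\kappa$. So one of the two extensions is as
required.
\end{proof}

The next lemma shows that the minimum of a Borel ordering cannot be missing in this way.

\begin{lemma}\label{game}
Let $X\subseteq2^\omega$ and $R\subseteq2^\omega\times2^\omega$ be Borel. Let $x\in X$ be such
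that $(x,y)\in R$ and $(y,x)\notin R$ for all $y\in X\setminus\{x\}$. Then $x$ belongs to every
model $M$ of set theory that contains Borel codes for $X$ and $R$.
\end{lemma}
\begin{proof}
Players I and II alternately play bits $u(0),y(0),u(1),y(1),\ldots$, with I playing $u$.
Player I wins if
\[
u\in X \quad\mbox{and}\quad \bigl(y\notin X \mbox{ or } u=y \mbox{ or } (u,y)\in R\bigr).
\]
This condition has a Borel code in $M$. By Borel determinacy in $M$, there is a strategy
$\tau\in M$ that is winning in $M$ for one of the players. Being winning is a $\Pi^1_1$
property, so $\tau$ is really winning. Player I can win by playing $x$, whatever II does.
Hence $\tau$ is a strategy for I.

Let II play $x$ against $\tau$, and let $u$ be the response. Then $u\in X$, and either $u=x$ or
$(u,x)\in R$. By the assumption on $x$, we get $u=x$. Regarding $\tau$ as a function of the
previous moves of II, this says that
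\[
x(n)=\tau(x(0),\ldots,x(n-1))\qquad\mbox{for all } n .
\]
So $x$ is computable from $\tau$, and $x\in M$.
\end{proof}

\begin{theorem}\label{main}
No Borel logic has a symmetric analytic ordering that is adequate for all locally hierarchical
programs.
\end{theorem}
\begin{proof}
Suppose that $\preceq$ is such an ordering. Its strict part $\prec$ is analytic and is disjoint
from its converse. So there is a Borel relation $R$ that contains $\prec$ and is disjoint from
the converse of $\prec$. Let $N$ be a countable model of set theory containing a real that
codes $V$, all the truth tables and $R$.

Take $N[G]$ and $P\in N[G]$ as in Lemma~\ref{missing}. The set $X$ of models of $P$ is the
intersection of $V^A$ with one Borel set for each clause of $P$, so it has a Borel code in
$N[G]$. Lemma~\ref{game} applies with $x=m(P)$, and gives $m(P)\in N[G]$. This is a
contradiction.
\end{proof}

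\section{A Rational-Valued Logic}\label{rational}

We now turn to the constructions which show that Theorem~\ref{main} is sharp.

\begin{definition}
The logic $\Q$ has values $\mathbb{Q}\cap[-1,1]$, collapsed according to their sign. An
interpretation $I$ satisfies $p\leftarrow q_1,\ldots,q_k,\nt r_1,\ldots,\nt r_l$ (with the
literals in any order) if one of the following holds:
\begin{enumerate}
\item[(i)] $I(p)=1$;
\item[(ii)] $I(p)\geq I(q_i)$ for some $i$;
\item[(iii)] $I(p)\geq-I(r_j)$ for some $j$, with strict inequality if $I(r_j)>0$.
\end{enumerate}
\end{definition}
The strict inequality plays the part of the step from $T_\alpha$ to $F_{\alpha+1}$
in~\cite{RW05}.

Fix a program $P$. For $X\subseteq A$, let $P^X$ be obtained by deleting the clauses that
negate an atom of $X$, and then all remaining negative literals. Let $\Gamma(X)$ be the least
set closed under $P^X$. The operator $\Gamma$ is antimonotonic. By Van Gelder~\cite{vG93}, the
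true atoms of the well-founded model form the least fixpoint $W$ of $\Gamma^2$, and the false
atoms form $A\setminus\Gamma(W)$. Writing $A^\pm_{<\alpha}=\bigcup_{\beta<\alpha}A^\pm_\beta$,
define
\[
A^-_\alpha=A\setminus\Gamma(A^+_{<\alpha}),\qquad A^+_\alpha=\Gamma(A\setminus A^-_\alpha).
\]
Both sequences are increasing, and $A^+_\alpha=\Gamma^2(A^+_{<\alpha})$. The {\em stage} of an
atom is the least $\alpha$, if there is one, at which it enters either sequence. The
{\em height} $h$ of $P$ is the least ordinal that is not the stage of an atom. It is countable,
and $A^+_{<h}$ and $A^-_{<h}$ are the true and the false atoms of the well-founded model.

Let $e:h\to\mathbb{Q}\cap(0,1]$ be strictly decreasing, with $e(0)=1$ if $h>0$. Such maps exist
because $h$ is countable. Let $I_e$ give the value $e(\alpha)$ to the true atoms of stage
$\alpha$, the value $-e(\alpha)$ to the false atoms of stage $\alpha$, and $0$ to the others.
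Then $I_e$ collapses to the well-founded model.

\begin{example}
Consider the program of~\cite[Example 6.1]{RW05}:
\[
{\tt p}\leftarrow\nt{\tt q}\qquad {\tt q}\leftarrow\nt{\tt r}\qquad
{\tt s}\leftarrow{\tt p}\qquad {\tt s}\leftarrow\nt{\tt s}.
\]
Here $I_e({\tt r})=-1$, $I_e({\tt q})=1$, $I_e({\tt p})=-e(1)$ and $I_e({\tt s})=0$. Any rational
in $(0,1)$ can serve as $e(1)$.
\end{example}

\begin{lemma}\label{ismodel}
$I_e$ is a model of $P$.
\end{lemma}
\begin{proof}
Write $I=I_e$ and take a clause of $P$, in the notation of the definition. Suppose that
$I(p)=-e(\alpha)$, so that $p\notin\Gamma(A^+_{<\alpha})$. Then either some
$r_j\in A^+_{<\alpha}$, which gives (iii), or some $q_i\in A^-_\alpha$, which gives (ii).

Suppose that $I(p)\geq0$. If the body is empty, then $p\in A^+_0$ and (i) holds. Otherwise
assume that (ii) and (iii) fail. Then $I(q_i)>I(p)$ and $-I(r_j)>I(p)$ for all $i$ and $j$. Let
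$\alpha$ be the largest stage of a body atom, so that $e(\alpha)>I(p)$. All $q_i$ are in
$A^+_\alpha$ and all $r_j$ are in $A^-_\alpha$. Hence $p\in A^+_\alpha$ and
$I(p)\geq e(\alpha)$, a contradiction.
\end{proof}

We next adapt the comparison of~\cite{RW05} to interpretations whose absolute values need not
be well-ordered.

\begin{definition}
The {\em levels} of $I$ are the nonempty sets $\{p\mid |I(p)|=v\}$ with $v>0$, ordered by
decreasing $v$. A {\em segment} of $I$ is the union of an initial set of levels. We write
$I\approx J$, and say that $I$ and $J$ have the same {\em shape}, if they have the same levels
in the same order and give each atom the same sign. A {\em common segment} of $I$ and $J$ is a
segment of both on which they agree in this sense.
\end{definition}

For a segment $C$ of $I$, define $\nxt(I,C)$ as follows. If there is a first level outside $C$,
it is the pair $(F,T)$ of the negative and the positive atoms of that level. If there is no
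level outside $C$, it is $(\emptyset,\emptyset)$. Otherwise it is $\infty$. Put
$(F,T)<(F',T')$ if $F\supsetneq F'$, or if $F=F'$ and $T\subsetneq T'$. Put every pair below
$\infty$.

\begin{definition}
We write $I\lhd J$ if $\nxt(I,C)<\nxt(J,C)$ for some common segment $C$ of $I$ and $J$.
\end{definition}

By {\em arithmetical} we mean definable by a formula of first-order arithmetic, with
interpretations as free variables and no other parameters.

\begin{lemma}\label{strict}
The relation $\lhd$ is an arithmetical strict partial order. It depends only on shapes, and is
invariant under permutations of $A$.
\end{lemma}
\begin{proof}
The union of the common segments of $I$ and $J$ is the largest one. An atom $p$ belongs to it
exactly when $I(p)\neq0$ and $\{q\mid |I(q)|\geq|I(p)|\}$ is a common segment. If $C$ is a
smaller common segment, then $I$ and $J$ agree on a nonempty initial set of the levels outside
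$C$, so $\nxt(I,C)=\nxt(J,C)$. Only the largest common segment can therefore witness
$I\lhd J$, and $\lhd$ is arithmetical.

Let $C$ witness $I\lhd J$ and let $D$ witness $J\lhd K$. Both are segments of $J$, so one
contains the other. If $C=D$, it witnesses $I\lhd K$. If $C\subsetneq D$, then $C$ is common to
$J$ and $K$ and $\nxt(J,C)=\nxt(K,C)$, so $C$ witnesses $I\lhd K$. If $D\subsetneq C$, then $D$
does so in the same way. The other statements are immediate.
\end{proof}

All the interpretations $I_e$ have the same shape, which we call the {\em shape of $P$}. The
next lemma is the counterpart of~\cite[Theorem 7.4]{RW05}.

\begin{lemma}\label{least}
If $J$ is a model of $P$, then $I_e\lhd J$ or $I_e\approx J$.
\end{lemma}
\begin{proof}
The largest common segment is $C=A^-_{<\alpha}\cup A^+_{<\alpha}$ for some $\alpha\leq h$, and
$\nxt(I_e,C)=(A^-_\alpha\setminus C,\,A^+_\alpha\setminus C)$. If $\nxt(J,C)=\infty$ we are
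done, so let $\nxt(J,C)=(F,T)$. The set $D=C\cup F\cup T$ is a segment of $J$. Its negative part
is $D^-=A^-_{<\alpha}\cup F$ and its positive part is $D^+=A^+_{<\alpha}\cup T$.

Consider a clause with head $p\in D^-$ that negates no atom of $A^+_{<\alpha}$. Condition (i)
fails for $J$. Condition (iii) would give $J(r_j)>|J(p)|$. Then $r_j$ would be positive and in
an earlier level than $p$, hence in $A^+_{<\alpha}$. So (ii) holds, and some $q_i$ is in $D^-$.
This shows that $A\setminus D^-$ is closed under $P^{A^+_{<\alpha}}$. Hence
$D^-\subseteq A^-_\alpha$, and if the inclusion is proper then $I_e\lhd J$.

Assume that $D^-=A^-_\alpha$. Consider a clause with all $q_i$ in $D^+$ and all $r_j$ in $D^-$.
If (ii) or (iii) holds, then $J(p)\geq|J(a)|$ for some $a\in D$, so $p\in D^+$. If (i) holds,
then $p$ is in the first level of $J$, which is contained in $D$, so again $p\in D^+$. Thus
$D^+$ is closed under $P^{A\setminus A^-_\alpha}$. Hence $A^+_\alpha\subseteq D^+$, and if the
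inclusion is proper then $I_e\lhd J$.

In the remaining case $D$ is a common segment, so $D=C$. Then neither interpretation has a
level outside $C$, and $I_e\approx J$.
\end{proof}

\section{Construction of the Orderings}\label{orderings}

It remains to prefer one interpretation within each shape. For a set $\C$ of interpretations,
put $I\preceq_\C J$ if
\[
I=J,\quad\mbox{or}\quad I\lhd J,\quad\mbox{or}\quad
(I\approx J,\ I\in\C \mbox{ and } J\notin\C).
\]
By Lemma~\ref{strict} this is a partial order. By Lemmas~\ref{ismodel} and~\ref{least}, it is
adequate for $P$ whenever $\C$ has exactly one member with the shape of $P$ and this member is
of the form $I_e$.

A {\em scale} is a subset of $\mathbb{Q}\cap(0,1]$ that is empty or contains $1$, ordered by
$>$. For a family $\E$ of scales, let $\C(\E)$ consist of the interpretations whose set of
nonzero absolute values belongs to $\E$.

\begin{lemma}\label{scales}
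The ordering $\preceq_{\C(\E)}$ is symmetric. It is adequate for every program whose height is
the order type of exactly one member of $\E$.
\end{lemma}
\begin{proof}
The set $\C(\E)$ is invariant under permutations of $A$. If $e$ enumerates the scale in
question, then $I_e$ is the only member of $\C(\E)$ with the shape of the program, because an
isomorphism between well-orderings is unique.
\end{proof}

We also need Cantor's {\em greedy embedding} of a linear order on a subset of $\omega$ into an
open interval. It treats the elements in numerical order, and gives each the first rational of
the interval, in a fixed enumeration, that keeps the map order-reversing. It is computable from
the order.

\begin{theorem}\label{three}
The logic $\Q$ has:
\begin{enumerate}
\item an arithmetical ordering that is adequate for all programs;
\item a symmetric ordering that is adequate for all programs;
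\item a symmetric arithmetical preorder under which every program has least models, all of
which collapse to its well-founded model.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), name each level by its least atom. Let $\C$ contain the zero interpretation, and every
$I$ that has a first level of absolute value $1$ and whose other levels have the absolute values
given by their greedy embedding into $(0,1)$. This set is arithmetical. The greedy embedding
depends only on the shape, so $\C$ has exactly one member with the shape of a given program,
and it is of the form $I_e$.

For (2), choose one scale for each countable ordinal and apply Lemma~\ref{scales}. For (3),
take the union of $\lhd$ and $\approx$. The least models of $P$ are then its models that have
the shape of $P$.
\end{proof}

To make the choice in (2) definable, we store a real in the first $\omega$ elements of a scale.
Let $Z\subseteq2^\omega$, and suppose that each $z\in Z$ determines, uniformly and
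arithmetically, a linear order $<_z$ on a subset of $\omega$. Let $E_z$ consist of $1$, the
numbers $\frac12+2^{-(2n+2+z(n))}$ for $n\in\omega$, and the image of the greedy embedding of
$<_z$ into $(0,\frac12)$. Let $\E_Z$ consist of these scales and the finite scales
$\{1,\frac12,\ldots,\frac1k\}$, $k\geq0$.

The real $z$ can be read off from $E_z$. Hence $\C(\E_Z)$ is arithmetical if $Z$ is, and
coanalytic if $Z$ is. Moreover, $E_z$ has order type $\omega+\gamma$ exactly when $<_z$ has
order type $\gamma$. So $\E_Z$ has exactly one scale of each finite type, and it has exactly one
of type $\omega+\gamma$ whenever exactly one $<_z$ has type $\gamma$.

\begin{theorem}\label{coanalytic}
The following are equivalent:
\begin{enumerate}
\item $\omega_1^{L[x]}=\omega_1$ for some real $x$.
\item $\Q$ has a symmetric coanalytic ordering that is adequate for all programs.
\item Some Borel logic has a symmetric coanalytic ordering that is adequate for all locally
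hierarchical programs.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1). Let $S$ be the set of reals in $L[x]$ that code a well-ordering of a subset of
$\omega$ and are $<_{L[x]}$-least among the codes of their order type. It contains exactly one
code for each countable ordinal. It is $\Sigma^1_2(x)$, because $<_{L[x]}$ is a
$\Sigma^1_2(x)$-good well-ordering of the reals of $L[x]$. By Kond\^o's uniformization
theorem~\cite{Ke95}, $S$ is the projection of a coanalytic set $Z$ that contains exactly one
pair $z=\langle u,v\rangle$ for each $u\in S$. Let $<_z$ be the order coded by $u$. By
Lemma~\ref{scales}, $\C=\C(\E_Z)$ gives a symmetric ordering adequate for all programs. Since
$\C$ has at most one member of each shape, the condition $J\notin\C$ in the definition of
$\preceq_\C$ can be replaced by $J\neq I$. So the ordering is coanalytic, and (2) holds.

Clearly (2) implies (3). Assume that (3) holds and (1) fails. Let $r$ be a real that codes the
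logic's values, its truth tables and the ordering. Since (1) fails, $\omega_1$ is inaccessible
in $L[r]$~\cite{Je03}. So Lemma~\ref{missing} applies to $N=L[r]$, and yields $P\in N[G]$ with
$m(P)\notin N[G]$. Now ``$I$ is a model of $P$, and $I\preceq J$ for every model $J$ of $P$'' is
$\Pi^1_1$ in $r$, $P$ and $I$. By Shoenfield's theorem it has a solution $I$ in $N[G]$, and by
$\Pi^1_1$ absoluteness this solution is $m(P)$. This is a contradiction.
\end{proof}

Statement (1) holds in $L$, and it fails after the L\'evy collapse of an inaccessible
cardinal~\cite{So70}.

Our last construction shows how complicated a counterexample in Theorem~\ref{main} may have to
be. Let $\mathrm{ZFC}^-$ be ZFC without Power Set, formulated with Collection. Let $\beta_0$ be
the least ordinal such that $L_{\beta_0}$ satisfies $\mathrm{ZFC}^-$. A structure is
{\em pointwise definable} if each of its elements is definable without parameters. The
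following fact is standard (compare~\cite{BP68,Fr71}); we include the argument.

\begin{lemma}\label{pointwise}
If $\alpha<\beta_0$ is a limit ordinal, then $L_\alpha$ is pointwise definable.
\end{lemma}
\begin{proof}
The definable elements form an elementary substructure $H$ of $L_\alpha$. By condensation there
is an isomorphism $j:L_{\alpha'}\to H$ with $\alpha'\leq\alpha$. If $\alpha'=\alpha$ we are
done, so suppose that $\alpha'<\alpha$. Let $\kappa$ be the least ordinal moved by $j$, and let
$\kappa'=j(\kappa)$. If no ordinal is moved, let $\kappa=\alpha'$ and $\kappa'=\alpha$. In both
cases $\kappa$ is a limit ordinal and $\kappa<\kappa'\leq\alpha$.

For $\xi<\kappa$ we have $j(L_\xi)=L_\xi$, so by induction $j$ is the identity on $L_\kappa$.
Hence $L_\kappa$ is an elementary substructure of $L_{\kappa'}$. But $L_{\kappa'}$ contains
$\omega$, the set $L_\kappa$, and every subset of $L_\kappa$ definable over it. By elementarity
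$L_\kappa$ satisfies Infinity, Collection and Separation, and thus $\mathrm{ZFC}^-$. This
contradicts $\kappa<\beta_0$.
\end{proof}

\begin{theorem}\label{beta}
The logic $\Q$ has a symmetric arithmetical ordering that is adequate for all programs of
height less than $\beta_0$. These include all programs in $L_{\beta_0}$, and in particular the
ground instantiations of all finite first-order programs.
\end{theorem}
\begin{proof}
Fix a sentence $\Theta$, true in $L_\alpha$ for every limit $\alpha$, such that every model of
$\Theta$ with well-ordered ordinals is isomorphic to such an $L_\alpha$. One can take the
sentence used in the condensation lemma~\cite[Chapter 13]{Je03}, together with Extensionality
and the statements that the ordinals are linearly ordered and that $L$-rank is an
ordinal-valued function which increases strictly along $\in$.

Consider the complete consistent theories $z$ that contain $\Theta$ and have the following
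property: whenever $\exists x\,\varphi\in z$, there is $\psi$ with $\exists!x\,\psi\in z$ and
$\exists x\,(\varphi\wedge\psi)\in z$. Such a theory has a pointwise definable model $M_z$,
unique up to isomorphism. Its elements are the defining formulas modulo equivalence in $z$, so
it is uniformly computable from $z$. Let $Z$ be the set of those $z$ for which every ordinal of
$M_z$ is obtained from $0$ or a limit ordinal by a (standard) finite number of successor steps.
This set is arithmetical. Let $<_z$ be the order of the nonzero limit ordinals of $M_z$.

Let $\gamma<\beta_0$ and $\alpha=\omega\cdot(1+\gamma)$. By Lemma~\ref{pointwise}, the theory of
$L_\alpha$ belongs to $Z$, and its order has type $\gamma$. Conversely, suppose that $z\in Z$
and $<_z$ has type $\gamma$. Then the ordinals of $M_z$ are well-ordered, so $M_z$ is isomorphic
to a limit level of $L$, and this level must be $L_\alpha$. Thus exactly one $<_z$ has type
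$\gamma$. By Lemma~\ref{scales}, $\preceq_{\C(\E_Z)}$ is the required ordering.

Finally, let $P\in L_{\beta_0}$. The operator $\Gamma$ is arithmetical in $P$, so the stages are
computed correctly in $L_{\beta_0}$. By Collection they are bounded there, and the height of
$P$ is less than $\beta_0$. Ground instantiations of finite programs are computable, and so
belong to $L_{\beta_0}$.
\end{proof}

Truncating the domain of~\cite{RW05} already gives a symmetric Borel semantics for programs of
bounded depth, but it needs a code for the bound as a parameter. The ordering of
Theorem~\ref{beta} has no parameter, and this has the following consequence.

\begin{corollary}\label{unprovable}
The statement that the ordering of Theorem~\ref{beta} fails to be adequate for some locally
hierarchical program is provable in {\rm ZFC}, but not in $\mathrm{ZFC}^-$ or in second-order
arithmetic. Hence Theorem~\ref{main} is not provable in these theories, even for the logic $\Q$
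and arithmetical orderings.
\end{corollary}
\begin{proof}
Provability in ZFC is Theorem~\ref{main}. Let $P\in L_{\beta_0}$. Its least model is
constructed from the stages of $P$ and, if the height is infinite, the theory of some
$L_\alpha$ with $\alpha<\beta_0$. So it belongs to $L_{\beta_0}$.

Being locally hierarchical, being a least model, and being a symmetric partial order are
$\Pi^1_1$ properties, and so are absolute for $L_{\beta_0}$. For a locally hierarchical program,
being the well-founded model is arithmetical. Therefore $L_{\beta_0}$ satisfies that the
relation is a symmetric ordering adequate for all locally hierarchical programs. This structure
is a model of $\mathrm{ZFC}^-$, and its reals form a model of second-order arithmetic.
\end{proof}

\section{Discussion}\label{discussion}

Rondogiannis and Wadge interpret their truth values as infinitesimals of transfinite order.
Our results explain in what sense such a domain is needed. It is not needed because of its
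cardinality: by Theorems~\ref{bell} and~\ref{three}, the least number of values that serves all
countable programs is exactly $\aleph_0$. What the ordinals supply is a canonical name for each
stage of the computation. Rational or real values can record the order of the stages in any one
program. They cannot name the stages of all programs in a way that is at once unique, Borel and
independent of the names of the atoms.

The obstruction concerns infinite programs. For finite first-order programs, and far beyond
them, Theorem~\ref{beta} retains uniqueness, symmetry and an arithmetical definition over the
rationals. That ordering is artificial, since it stores theories of levels of $L$ in the truth
values. The preorder of Theorem~\ref{three} is the natural one, if one accepts minimum models
that are unique only up to shape.

Three questions remain. First, Theorem~\ref{main} does not cover truth values that are classes
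of a Borel equivalence relation, such as germs of real sequences. These are the classical
infinitesimals, and Lemma~\ref{game} does not apply to them, because a class has many
representatives. Second, we have shown that Theorem~\ref{main} needs some use of Power Set, but
not whether it needs the full strength of Borel determinacy. Third, for hierarchical programs
on $n$ atoms, a factor of order $\log n$ separates the number of values in Theorem~\ref{bell}
from the number used in~\cite{RW05}.

\end{document}
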